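# Joint Large Data and Zero Noise Limits of Graph-Based Semi-Supervised Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised learning algorithms regularized by a power $\alpha$ of a shifted graph Laplacian are studied on random geometric graphs with $n$ nodes and length scale $\varepsilon_n$. Dunlop, Slepčev, Stuart and Thorpe proved $\Gamma$-convergence of the regularizer, and convergence of probit minimizers at a fixed noise level. Here these limit theorems are extended from minimizers to probability distributions, and from fixed noise to noise vanishing at any rate. Necessary and sufficient conditions are found for the $\Gamma$-convergence to upgrade to a large deviation principle, and for the associated Gaussian fields to converge uniformly. When a positive fraction of the nodes is labelled, the limits of the probit and Bayesian level set posteriors are identified. For $\alpha>d/2$, the noise-free posterior converges to the expected sign-conditioned Gaussian measure if and only if $n\varepsilon_n^{2\alpha}\log n\to0$. At this threshold a margin appears, with an explicit dependence on the data density. Beyond it, and for every $\alpha>0$, the rescaled posterior concentrates at a hard margin classifier.

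## 1. Introduction

### 1.1. Context

This paper studies binary classification of points $x_1,\dots,x_n\in\mathbb R^d$ when labels are known for some of them. Graph based methods join nearby points, build a quadratic form $J_n$ from a power $\alpha$ of the graph Laplacian, and classify by the sign of a latent function. That function is found either by optimization or by sampling a posterior distribution whose prior has density proportional to $e^{-J_n}$.

Dunlop, Slepčev, Stuart and Thorpe [6] proved that $J_n$ $\Gamma$-converges to a continuum form $J_\infty$. They deduced that probit minimizers converge when a positive fraction of the nodes is labelled and the noise is fixed. They also wrote down formal continuum posteriors and showed, for $\alpha>d$, that these have a common zero noise limit $\nu_1$. Convergence of the graph posteriors was left open, and the large data and zero noise limits were taken separately.

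Related limit theorems concern sparser labels or a fixed graph. Weihs and Thorpe [24] prove convergence of minimizers with finitely many labels on the torus, for large $\alpha$. García Trillos and Sanz-Alonso [8] prove $TL^2$ convergence of priors, and of posteriors with a fixed number of observations, when $\alpha>d$ and $n\varepsilon_n^{2\alpha}\to0$; see also [7, 21]. Sanz-Alonso and Yang [22] obtain uniform approximation and posterior contraction on closed manifolds. They use a spectrally truncated prior, $\alpha>(3d-1)/2$, and polynomially fewer labels than nodes. Contraction for regression is studied in [19], and the small noise limit of probit on a fixed graph in [14]. These results do not determine the effect of imposing of order $n$ almost exact sign constraints on the untruncated prior.

The mechanism which governs that problem is *entropic repulsion*: a field conditioned on its sign moves away from zero to make room for its fluctuations. It was quantified for the lattice free field by Bolthausen, Deuschel and Zeitouni [3], for higher order lattice models by Kurt [16], above random walls in [1], and on fractal graphs in [5]. We borrow from this literature the strategy of shifting the field for lower bounds and separating its microscopic part for upper bounds. The appearance of maximum margin classifiers as limits of penalized estimators, for a fixed sample, is described in [20].

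Our heat kernel estimates adapt the two arguments of Nash [18]. Related estimates on geometric graphs appear in [12, 17, 19]. Uniform convergence of eigenvectors, with rates, is proved in [4] on closed manifolds for larger $\varepsilon_n$.

### 1.2. Our Contribution

We work with the kernels, domains, densities and length scales of [6], and with a positive shift $\tau$. Write $\kappa_n=n\varepsilon_n^{2\alpha}$.

- We strengthen the $\Gamma$-convergence theorem of [6]. For $h_n\to\infty$, the measures proportional to $e^{-h_n^2J_n}$ satisfy a large deviation principle with rate $J_\infty$ exactly when $\kappa_n=o(h_n^2)$. For $h_n=1$ and $\alpha>d/2$, they converge in the uniform norm exactly when $\kappa_n\log n\to0$. See Theorem 2.
- We show that $\Gamma$-convergence survives pointwise constraints at all labelled nodes, and we extend the probit limit theorem of [6] to noise vanishing at any rate. See Theorem 3.
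- We find the large data limits of the probit and level set posteriors, answering the question of [6] in the case of a positive fraction of labels. The limit is a conditioned Gaussian measure, a hard margin classifier, or the probit minimizer of [6]. See Theorem 4.
- We determine exactly when the joint limit equals $\nu_1$, and show that the large data and zero noise limits need not commute. See Corollary 5.

### 1.3. Paper Structure

Section 2 treats the quadratic form. Section 3 defines the algorithms and section 4 states their limits. Section 5 concludes. The proofs are collected in the Appendix, section 6.

## 2. The Quadratic Form and Its Limits

### 2.1. Graph Setting

The following assumptions, taken from [6], hold throughout.

- **(A1)** The profile $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, is positive and continuous at $0$, and satisfies $\int_0^\infty\eta(r)r^{d+1}dr<\infty$.
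- **(A2)** The set $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded, open and connected, with $C^{1,1}$ boundary. The $x_j$ are i.i.d. with law $\mu$, whose density $\rho$ is smooth and strictly positive on $\overline\Omega$.
- **(A3)** $\varepsilon_n\to0$ and $\delta_n/\varepsilon_n\to0$, where $\delta_n=(\log n/n)^{1/d}$ if $d\ge3$ and $\delta_n=(\log n)^{3/4}n^{-1/2}$ if $d=2$.

Put $\sigma_\eta=\frac1d\int_{\mathbb R^d}\eta(|z|)|z|^2dz$ and $\beta_\eta=\int_{\mathbb R^d}\eta(|z|)dz$. The scaled graph Laplacian is
$$(\Delta_nu)_i=\sum_ja_{ij}(u_i-u_j),\qquad a_{ij}=\frac{2}{\sigma_\eta n\varepsilon_n^{d+2}}\,\eta\Big(\frac{|x_i-x_j|}{\varepsilon_n}\Big).$$

Let $\mu_n$ be the empirical measure. By [9], with probability one there are maps $T_n$ pushing $\mu$ to $\mu_n$ such that
$$\|T_n-\mathrm{Id}\|_\infty=O(\delta_n)=o(\varepsilon_n).\tag{1}$$
We identify $u\in\mathbb R^n=L^2_{\mu_n}$ with $u\circ T_n\in L^2_\mu$, and call it a *graph function*. This preserves all $L^r$ norms, and turns $TL^2$ convergence into convergence in $L^2_\mu$ [10, Proposition 3.12]. The inner product and norm of $L^2_\mu$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

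### 2.2. Limiting Quadratic Form

Let $\mathcal Lu=-\rho^{-1}\nabla\cdot(\rho^2\nabla u)$ with Neumann boundary conditions. Its orthonormal eigenpairs are $(\lambda_k,q_k)$, with $0=\lambda_1<\lambda_2\le\cdots$. For fixed $\alpha>0$ and $\tau>0$ define
$$J_n(u)=\tfrac12\langle u,A_nu\rangle,\quad A_n=(\Delta_n+\tau^2I)^\alpha,\qquad J_\infty(u)=\tfrac12\sum_k(\lambda_k+\tau^2)^\alpha\langle u,q_k\rangle^2 .$$
We set $J_n=\infty$ off the graph functions. The form $J_\infty$ is strictly convex on $\mathcal H^\alpha=\{J_\infty<\infty\}$, and its sublevel sets are compact in $L^2_\mu$.

**Theorem 1** ([6, §2.3]). *With probability one, $J_n$ $\Gamma$-converges to $J_\infty$ in $L^2_\mu$, and every sequence with $\sup_nJ_n(u_n)<\infty$ is precompact.*

### 2.3. Gaussian Measures

Let $\nu_0^{(n)}=N(0,A_n^{-1})$, the measure on graph functions with density proportional to $e^{-J_n}$. For $\alpha>d/2$ let $\nu_0=N(0,(\mathcal L+\tau^2I)^{-\alpha})$. The symbol $\Rightarrow$ denotes weak convergence, in $L^2_\mu$ unless stated otherwise. Weak convergence in $L^\infty$ refers to the separable closed subspace spanned by $C(\overline\Omega)$ and all graph functions.

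Random elements $X_n$ of $L^2_\mu$ satisfy the *large deviation principle* (LDP) with speed $h_n^2$ and rate $J_\infty$ if, for all open $U$ and closed $G$,
$$\liminf_n h_n^{-2}\log\mathbb P(X_n\in U)\ge-\inf_UJ_\infty,\qquad\limsup_n h_n^{-2}\log\mathbb P(X_n\in G)\le-\inf_GJ_\infty .$$

**Theorem 2.** *With probability one the following hold.*

1. *Let $h_n\to\infty$. The measures with densities proportional to $e^{-h_n^2J_n}$ satisfy the LDP with speed $h_n^2$ and rate $J_\infty$ if and only if $\kappa_n/h_n^2\to0$.*
2. *Let $\alpha>d/2$. Then $\nu_0$ is carried by $C(\overline\Omega)$, and $\nu_0^{(n)}\Rightarrow\nu_0$ in $L^\infty$ if and only if $\kappa_n\log n\to0$.*

Theorem 1 is the zero temperature form of part 1: for fixed $n$ and open $U$, the quantity $-h^{-2}\log\mathbb P(X_n\in U)$ tends to $\inf_UJ_n$ as $h\to\infty$. Continuity of the draws from $\nu_0$ is a by-product of our proof. Results of that kind are known from heat kernel methods [15].

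Both thresholds have the same origin. The graph field has a microscopic component, invisible in the $\Gamma$-limit, whose variance at an interior point $x$ is about $\kappa_n\theta(x)$, where
$$\theta(x)=\Big(\frac{\sigma_\eta}{2\beta_\eta\,\rho(x)}\Big)^{\alpha}.$$

## 3. Graph Based Formulations

We use Labelling Model 1 of [6], with regular labelled sets.

- **(A4)** The sets $\Omega^\pm$ are nonempty and open, with Lipschitz boundaries. Their closures are disjoint and contained in $\Omega$.

Set $\Omega'=\Omega^+\cup\Omega^-$ and $Z'=\{j\le n:x_j\in\Omega'\}$. Let $y=\pm1$ on $\overline{\Omega^\pm}$ and $y_j=y(x_j)$. The number of labels violated by a graph function $u$ is
$$V(u)=\#\{j\in Z':y_ju_j\le0\}.$$
Each method has a noise level $\gamma_n\ge0$, a likelihood $\Lambda_n$, and a posterior
$$\nu^{(n)}(du)=\mathsf Z_n^{-1}\Lambda_n(u)\,\nu_0^{(n)}(du).$$

### 3.1. Probit

Let $\Psi$ be the standard normal distribution function. For $\gamma_n>0$ the probit likelihood is
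$$\Lambda_n(u)=\prod_{j\in Z'}\Psi(y_ju_j/\gamma_n).$$
The maximum a posteriori (MAP) estimator $\hat u_n$ is the minimizer of $J_n-\log\Lambda_n$.

In [6] the prior covariance carries a factor $r_n$. The substitution $u\mapsto u/\sqrt{r_n}$ absorbs this factor into the noise. The choice made there, $r_n=1/n$ with fixed noise $\gamma$, thus becomes $\gamma_n=\gamma\sqrt n$. For that choice, [6, §4.1] proves that $\hat u_n/\sqrt n$ converges to the unique minimizer $u^{\rm p}_\gamma$ of $J_\infty+\Phi_{\rm p}(\cdot\,;\gamma)$, where
$$\Phi_{\rm p}(u;\gamma)=-\int_{\Omega'}\log\Psi(yu/\gamma)\,d\mu .$$
Vanishing noise in the variables of [6] means $\gamma_n^2/n\to0$.

### 3.2. Bayesian Level Set

Outside a Lebesgue null set, the level set likelihood of [6] is
$$\Lambda_n(u)=\exp\big(-2V(u)/(n\gamma_n^2)\big).$$

### 3.3. Zero Noise and a Common Form

For $\gamma_n=0$ we take $\Lambda_n=\mathbf 1_{\{V=0\}}$ in both methods. The resulting posterior is their common zero noise limit on a fixed graph.

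Let $\zeta$ have i.i.d. standard normal coordinates. With the convention $0^0=1$, all these likelihoods have the form
$$\Lambda_n(u)=\mathbb E\,(1-p_n)^{V(u+g_n\zeta)}.\tag{2}$$
For probit $(g_n,p_n)=(\gamma_n,1)$, and for level set $(g_n,p_n)=(0,1-e^{-2/(n\gamma_n^2)})$. Define
$$N_n=np_n,\qquad\sigma_n^2=g_n^2+\kappa_n,\qquad\ell_n=\log(N_n/\sigma_n^2).$$
Here $N_n$ is an effective number of labels. It equals $n$ for probit and is comparable to $\min\{n,\gamma_n^{-2}\}$ for level set. The quantity $\sigma_n^2$ is the order of the total microscopic variance at a label.

## 4. Function Space Limits

### 4.1. Hard Margins and MAP Estimators

For $m\in C(\overline\Omega)$ let
$$\mathcal K_m=\{u\in L^2_\mu:\ yu\ge m\text{ a.e. on }\Omega'\}.$$
This set is closed and convex, and it meets $C_c^\infty(\Omega)$. So $J_\infty$ has a unique minimizer $u_m^\star$ on $\mathcal K_m$, the *hard margin classifier* with margin $m$.

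**Theorem 3.** *Let $\alpha>0$. With probability one the following hold.*

1. *Let $m\in C(\overline\Omega)$ be strictly positive. The restriction of $J_n$ to $\{y_ju_j\ge m(x_j)\ \forall j\in Z'\}$ $\Gamma$-converges to the restriction of $J_\infty$ to $\mathcal K_m$, both being extended by $+\infty$.*
2. *If $\gamma_n>0$ and $\gamma_n^2/n\to0$, then the probit MAP estimators satisfy*
$$\frac{\hat u_n}{\gamma_n\sqrt{2\log(n/\gamma_n^2)}}\to u^\star_1\quad\text{in }L^2_\mu .$$

### 4.2. Posterior Distributions

Consider the conditions
$$N_n\to\infty,\qquad\ell_n\to\infty,\qquad\kappa_n/\sigma_n^2\to\omega\in[0,1].\tag{3}$$
The last can always be arranged along a subsequence. For probit, the first two say that $\gamma_n^2/n\to0$. For level set, they say that $\gamma_n\to0$ and $\gamma_n^2\kappa_n\to0$. Under (3) put
$$h_n=\sigma_n\sqrt{2\ell_n},\qquad m(x)=\sqrt{1-\omega+\omega\,\theta(x)}.\tag{4}$$

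**Theorem 4.** *Let $\alpha>0$ and $U_n\sim\nu^{(n)}$. With probability one the following hold.*

1. *Assume (3) and $h_n\to h\in[0,\infty)$, which forces $\alpha>d/2$. Then, for either method,*
$$\nu^{(n)}\Rightarrow\nu_0(\,\cdot\mid\mathcal K_{hm}),\qquad\mathsf Z_n\to\nu_0(\mathcal K_{hm})>0 .$$
2. *Assume (3) and $h_n\to\infty$. Then, for either method,*
$$\|U_n/h_n-u_m^\star\|\to0\ \text{ in probability},\qquad h_n^{-2}\log\mathsf Z_n\to-J_\infty(u_m^\star).$$
3. *For probit with $\gamma_n/\sqrt n\to\gamma\in(0,\infty)$, we have $\|U_n/\sqrt n-u_\gamma^{\rm p}\|\to0$ in probability.*

Part 3 proves the concentration predicted by a formal argument in [6, §4.1].

For noise-free labels, (3) holds automatically, and
$$h_n^2=4\alpha\,n\varepsilon_n^{2\alpha}\log(1/\varepsilon_n),\qquad m=\sqrt\theta\ \propto\ \rho^{-\alpha/2}.$$
Whenever $\omega>0$, the posterior demands a larger margin where data are sparse. The MAP estimator, by Theorem 3, always has a constant margin. Part 2 also covers $\alpha\le d/2$, where there is no continuum prior on $L^2_\mu$.

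### 4.3. Small Noise Limit

For $\alpha>d/2$, let $\nu_1$ be $\nu_0$ conditioned on $\{yu>0$ a.e. on $\Omega'\}$. Let $\nu_{{\rm ls},\gamma}$ have density proportional to $\exp(-2\gamma^{-2}\mu\{x\in\Omega':yu\le0\})$ with respect to $\nu_0$. These are the continuum measures of [6].

**Corollary 5.** *Let $\alpha>d/2$. With probability one the following hold.*

1. *For probit with $\gamma_n\to0$, we have $\nu^{(n)}\Rightarrow\nu_1$ if and only if $(\gamma_n^2+n\varepsilon_n^{2\alpha})\log n\to0$.*
2. *For level set with $\gamma_n\to0$, we have $\nu^{(n)}\Rightarrow\nu_1$ if and only if $n\varepsilon_n^{2\alpha}\log\min\{n,\gamma_n^{-2}\}\to0$.*
3. *For level set with $\gamma_n=\gamma>0$ and $n\varepsilon_n^{2\alpha}\to0$, we have $\nu^{(n)}\Rightarrow\nu_{{\rm ls},\gamma}$. Moreover $\nu_{{\rm ls},\gamma}\Rightarrow\nu_1$ as $\gamma\to0$.*

For example, take $n\varepsilon_n^{2\alpha}=1/\log n$ in the level set method. Sending $n\to\infty$ and then $\gamma\to0$ gives $\nu_1$. The opposite order gives the different measure $\nu_0(\,\cdot\mid yu\ge\sqrt{2\theta}\text{ on }\Omega')$.

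## 5. Conclusions

The $\Gamma$-limit of the regularizer describes minimizers, but not the microscopic variance $n\varepsilon_n^{2\alpha}\theta$ of the prior. With many accurate labels, this variance creates a margin. We have computed that margin and found exactly when it is negligible.

We have not treated $\tau=0$, labelled sets which touch $\partial\Omega$, or rates of convergence. The limit of the rescaled level set posterior when $\gamma_n^2\kappa_n\not\to0$ and $\kappa_n\to\infty$ also remains to be found.

## 6. Appendix

### 6.1. Passage from Discrete to Continuum

Let $(\lambda_k^{(n)},q_k^{(n)})$ be ordered orthonormal eigenpairs of $\Delta_n$. By [11, Theorem 1.2] and a diagonal argument, the following holds with probability one.

- **(S)** For each $k$, $\lambda_k^{(n)}\to\lambda_k$. Every subsequence has a further subsequence along which $q_k^{(n)}\to q_k$ in $L^2_\mu$ for all $k$, for some orthonormal eigenbasis $(q_k)$ of $\mathcal L$.

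We fix a sample for which (1), (S) and Theorem 1 hold. From now on, $\mathbb P$ and $\mathbb E$ refer only to the Gaussian fields and auxiliary variables. It suffices to prove each limit along a further subsequence of an arbitrary subsequence. We may therefore assume that $q_k^{(n)}\to q_k$ for all $k$, and that $\kappa_n$ is either bounded or divergent to infinity. The $q_k$ belong to $C(\overline\Omega)$, by $W^{2,r}$ regularity for the Neumann problem [13, §2.4].

Throughout, $n$ is large, $\varepsilon=\varepsilon_n$, and the constants $c,C>0$ are independent of $n$. By (A3), $n\varepsilon^d/\log n\to\infty$ and $\log(1/\varepsilon)\le\log n$. By (S), the graph is connected.

Let $X$ be a centred Gaussian graph function with covariance operator $B$, so that $\operatorname{Var}X_i=nB_{ii}$. We use three standard facts [2, 23].

- **(G1)** If $\|B\|\le b$ and $F$ is 1-Lipschitz for $\|\cdot\|$, then $\operatorname{Var}F(X)\le b$ and $\mathbb P(|F(X)-\mathbb EF(X)|\ge t)\le2e^{-t^2/(2b)}$.
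- **(G2)** (Šidák) $\mathbb P(|X_j|<t_j\ \forall j\in I)\ge\prod_{j\in I}\mathbb P(|X_j|<t_j)$.
- **(G3)** (Anderson) Increasing $B$ does not increase the probability of a symmetric convex set.

We also use $\Psi(-t)\le\frac12e^{-t^2/2}$ for $t\ge0$, and $\log\Psi(-t)\sim-t^2/2$ as $t\to\infty$.

### 6.2. Estimates on the Graph Heat Kernel

Write $a_i=\sum_ja_{ij}$, $P_t=e^{-t\Delta_n}$ and
$$\mathcal E(f,f')=\langle f,\Delta_nf'\rangle=\frac1{2n}\sum_{i,j}a_{ij}(f_i-f_j)(f'_i-f'_j).$$
The matrix $P_t$ is symmetric, positive definite and stochastic. A *density* is a graph function $\varphi\ge0$ with $\langle\varphi,1\rangle=1$.

**Lemma 6.** *Uniformly in the indices,*
$$a_{ij}\le\frac{C}{n\varepsilon^{d+2}},\qquad c\le\varepsilon^2a_i\le C,\qquad\sum_ja_{ij}|x_i-x_j|^2\le C,\tag{5}$$
$$na_j^{-\alpha}=\kappa_n\big(\theta(x_j)+o(1)\big)\quad\text{for }j\in Z'.\tag{6}$$
*There is $c_0>0$ such that, for all $t>0$ and all densities $\varphi$,*
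$$\|P_t\varphi\|^2\le C(1+t^{-d/2})+\|\varphi\|^2e^{-2c_0t/\varepsilon^2},\tag{7}$$
$$n(P_t)_{ii}\le C(1+t^{-d/2})+ne^{-c_0t/\varepsilon^2},\tag{8}$$
$$0\le n(P_t)_{ii}-ne^{-ta_i}\le C\varepsilon^{-d}.\tag{9}$$

*Proof.* The first bound in (5) follows from $\eta\le\eta(0)$. Next,
$$\varepsilon^2a_i=\frac2{\sigma_\eta}\int_{(\Omega-x_i)/\varepsilon}\eta\Big(\frac{|T_n(x_i+\varepsilon z)-x_i|}{\varepsilon}\Big)\rho(x_i+\varepsilon z)\,dz .$$
By (1), the argument of $\eta$ is $|z|+o(1)$ uniformly. The function $(1+|z|)^2\eta((|z|-1)_+)$ is integrable, which gives the remaining upper bounds in (5). The lower bound holds because $\eta\ge c$ near zero and $|\Omega\cap B(x,r)|\ge cr^d$ for $x\in\Omega$, $r\le1$. Since $\eta$ is monotone, hence continuous almost everywhere, dominated convergence gives $\varepsilon^2a_j=2\beta_\eta\rho(x_j)/\sigma_\eta+o(1)$ uniformly on compact subsets of $\Omega$. This proves (6).

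We next prove that graph functions satisfy
$$\|f\|^2\le C_0r^2\mathcal E(f,f)+C_0r^{-d}\|f\|_{L^1_\mu}^2,\qquad\varepsilon\le r\le1.\tag{10}$$
By (1),
$$\mathcal E(f,f)\ge c\,\varepsilon^{-d-2}\iint_{\Omega^2,\ |x-x'|\le c\varepsilon}|f(x)-f(x')|^2dx\,dx'.$$
The domain $\Omega$ is a finite union of bi-Lipschitz images of the unit cube. So it suffices to prove (10) on that cube, with the right side above in place of $\mathcal E(f,f)$.

Partition the cube into cubes $Q$ of side between $r/2$ and $r$. Divide the segment joining $x,x'\in Q$ into $M\le Cr/\varepsilon$ equal steps of length at most $c\varepsilon$, with $M$ independent of $x,x'$. The map from $(x,x')$ to the endpoints of any given step has Jacobian $M^{-d}$. By Cauchy–Schwarz,
$$\iint_{Q^2}|f(x)-f(x')|^2\le M^{d+2}\iint_{Q^2,\ |x-x'|\le c\varepsilon}|f(x)-f(x')|^2 .$$
Insert this into the identity
$$\int_Qf^2=\frac1{2|Q|}\iint_{Q^2}|f(x)-f(x')|^2+\frac1{|Q|}\Big(\int_Qf\Big)^2$$
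and sum over $Q$. This gives (10).

Now let $\phi(t)=\|P_t\varphi\|^2$, so that $\phi'=-2\mathcal E(P_t\varphi,P_t\varphi)\le0$. While $\phi\ge2C_0$, inequality (10) with $r=\max\{\varepsilon,(2C_0/\phi)^{1/d}\}$ gives
$$\phi'\le-c\,\phi\min\{\varepsilon^{-2},\phi^{2/d}\}.$$
Suppose $\phi(t)\ge2C_0$. If $\phi(t/2)\ge\varepsilon^{-d}$, integration over $[0,t/2]$ gives $\phi(t)\le\phi(0)e^{-ct/(2\varepsilon^2)}$. Otherwise, integration over $[t/2,t]$ gives $\phi(t)\le Ct^{-d/2}$. This proves (7). Taking $\varphi=n\mathbf 1_{\{x_i\}}$ at time $t/2$ gives (8).

Finally, Duhamel's formula reads
$$(P_t)_{ii}=e^{-ta_i}+\int_0^te^{-sa_i}\sum_ja_{ij}(P_{t-s})_{ji}\,ds .$$
The sum lies between $0$ and $\max_ja_{ij}$, so (9) follows from (5). ∎

**Lemma 7.** *For each $k$, $\|q_k^{(n)}-q_k\|_\infty\to0$.*

*Proof.* Fix a node $i$. Let $\varphi$ be the density $\varphi_j=na_{ij}/a_i$, and put $\varphi^t=P_t\varphi$. By (5), $\|\varphi\|^2\le C\varepsilon^{-d}$. Hence (7) gives $\|\varphi^t\|^2\le Ct^{-d/2}$ for $t\le1$.

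Let $f_j=|x_j-x_i|$, and define the moment $M(t)=\langle\varphi^t,f\rangle$ and the entropy $S(t)=\langle\varphi^t,\log\varphi^t\rangle$. Then $M(0)\le C\varepsilon$ by (5), and $0\le S(t)\le\log\|\varphi^t\|^2$ by Jensen's inequality. For $t>0$,
$$M'=-\mathcal E(\varphi^t,f),\qquad S'=-\mathcal E(\varphi^t,\log\varphi^t).$$
Use $(a-b)^2\le\frac{a+b}2(a-b)(\log a-\log b)$, Cauchy–Schwarz and (5) to obtain
$$|M'|^2\le(-S')\,\frac1{2n}\sum_{j,l}a_{jl}\,\varphi^t_j\,|x_j-x_l|^2\le-CS'.$$
Thus $|M(2s)-M(s)|\le C\sqrt{sS(s)}\le Cs^{1/4}$ for $s\le1$. Summing over dyadic $s$ gives $M(t)\le C(\varepsilon+t^{1/4})$ for $t\le1$.

For each $\delta>0$ we have $|q_k(x)-q_k(x')|\le\delta+C_\delta|x-x'|$. Also
$$\langle\varphi^t,q_k^{(n)}\rangle=e^{-t\lambda_k^{(n)}}\big(1-\lambda_k^{(n)}/a_i\big)\,q_k^{(n)}(x_i).$$
Uniformly in $i$, this quantity differs from $q_k(x_i)$ by at most
$$Ct^{-d/4}\|q_k^{(n)}-q_k\circ T_n\|+\delta+CC_\delta(\varepsilon+t^{1/4}).$$
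Let $n\to\infty$, then $t\to0$, then $\delta\to0$. This gives uniform convergence at the nodes, and (1) completes the proof. ∎

### 6.3. Decomposition of the Prior

We have
$$A_n^{-1}=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}e^{-\tau^2t}P_t\,dt .\tag{11}$$
Split the integral at $t_n=(8\alpha/c_0)\,\varepsilon^2\log(1/\varepsilon)$, which tends to zero. Let $w$ and $v$ be independent centred Gaussian graph functions whose covariances are the parts over $(0,t_n)$ and $(t_n,\infty)$ respectively. Then $u=v+w$ has law $\nu_0^{(n)}$. We suppress the dependence of $u,v,w$ on $n$.

With one sequence $(\xi_k)$ of independent standard normal variables, realize $v$ for all $n$ as
$$v=\sum_{k\le n}c_{k,n}\xi_kq_k^{(n)},\qquad 0\le c_{k,n}\le(\lambda_k^{(n)}+\tau^2)^{-\alpha/2},\qquad c_{k,n}\to(\lambda_k+\tau^2)^{-\alpha/2}.\tag{12}$$
Let $v^K=\sum_{k\le K}(\lambda_k+\tau^2)^{-\alpha/2}\xi_kq_k$. Let $\Pi_K$ be the projection onto the span of $\{q_k^{(n)}:k>K\}$.

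**Lemma 8.** *The following hold, uniformly in $i$.*

1. *$\operatorname{Var}u_i\le na_i^{-\alpha}+o(\kappa_n)+C$. In particular $\mathbb E\|u\|^2\le C(1+\kappa_n)$.*
2. *$\operatorname{Var}w_i\ge(1-o(1))na_i^{-\alpha}$, and the covariance of $w$ has norm at most $Ct_n^\alpha$.*
3. *If $\kappa_n$ is bounded, then $\alpha>d/2$ and $\operatorname{Var}w_i\le na_i^{-\alpha}+o(1/\log n)$. Moreover there is a random element $v^\infty$ of $C(\overline\Omega)$, with law $\nu_0$, such that $\mathbb E\|v-v^\infty\|_\infty\to0$.*

*Proof.* 1. Fix $R\ge1$. In (11), use (9) for $t\le R\varepsilon^2$ and (8) for larger $t$. This gives
$$\operatorname{Var}u_i\le na_i^{-\alpha}+C\varepsilon^{2\alpha-d}\big(R^\alpha+\log(1/\varepsilon)\big)+C+C\kappa_n\int_R^\infty s^{\alpha-1}e^{-c_0s}ds,$$
with $C$ independent of $R$. The second term is $o(\kappa_n)$, because $\varepsilon^{2\alpha-d}=\kappa_n/(n\varepsilon^d)$. Now let $R\to\infty$.

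2. By (9),
$$\operatorname{Var}w_i\ge\frac n{\Gamma(\alpha)}\int_0^{t_n}t^{\alpha-1}e^{-t(a_i+\tau^2)}dt,$$
and $t_na_i\to\infty$. The norm bound follows from $\|P_t\|\le1$.

3. Since $n\varepsilon^d\to\infty$, boundedness of $\kappa_n$ forces $\alpha>d/2$. By (9), $\operatorname{Var}w_i\le na_i^{-\alpha}+C\varepsilon^{-d}t_n^\alpha$. The last term is $o(1/\log n)$, because $\varepsilon\le Cn^{-1/(2\alpha)}$.

The field $v$ has the law of $\sum_sP_{s/4}z_s$, where $s$ runs over $\{2^lt_n:l\ge0\}$ and the $z_s$ are independent centred Gaussians with covariances
$$\frac1{\Gamma(\alpha)}\int_s^{2s}t^{\alpha-1}e^{-\tau^2t}P_{t-s/2}\,dt .$$
For these $s$ we have $ne^{-c_0s/(4\varepsilon^2)}\le\kappa_n\le C$. By (8) and positive definiteness, every entry of $nP_{s/4}$ is at most $B_s=C(1+s^{-d/2})$. Jensen's inequality then gives
$$\|P_{s/4}f\|_\infty\le B_s^{1/r}\|f\|_{L^r_\mu}\qquad(r\ge1).$$

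Put $\lambda_*=\lambda_{K+1}^{(n)}+\tau^2$. The covariance of $\Pi_Kz_s$ is at most $Cs^\alpha e^{-s\lambda_*/4}P_{s/4}$. So each of its coordinates has variance at most $Cs^\alpha e^{-s\lambda_*/4}B_s$. Taking $r$-th moments,
$$\mathbb E\|P_{s/4}\Pi_Kz_s\|_\infty\le C_rB_s^{1/2+1/r}s^{\alpha/2}e^{-s\lambda_*/8}.$$
Choose $r$ so large that $b=\frac\alpha2-\frac d2(\frac12+\frac1r)>0$. Summing over $s$, and using $\lambda_*\ge\tau^2$, gives
$$\mathbb E\|\Pi_Kv\|_\infty\le C(\lambda^{(n)}_{K+1}+\tau^2)^{-b}.\tag{13}$$

By conditional Jensen, the same bound holds for the part of (12) with $K<k\le K'$. Letting $n\to\infty$ and using Lemma 7, we get
$$\mathbb E\|v^{K'}-v^K\|_\infty\le C(\lambda_{K+1}+\tau^2)^{-b}.$$
So $v^K$ converges in mean in $C(\overline\Omega)$, and its limit $v^\infty$ has law $\nu_0$. Lemma 7 and (13) now give $\mathbb E\|v-v^\infty\|_\infty\to0$. ∎

In the other direction, (5) gives $\|\Delta_n\|\le C\varepsilon^{-2}$, and hence $A_n^{-1}\ge c_1^2\varepsilon^{2\alpha}I$ for some $c_1>0$. By (G3),
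$$\mathbb P(u\in B)\le\mathbb P(c_1\sqrt{\kappa_n}\,\zeta\in B)\quad\text{for every symmetric convex set }B.\tag{14}$$

### 6.4. Limits of the Gaussian Measures

**Lemma 9.** *Let $h_n\to\infty$ and $\kappa_n=o(h_n^2)$, and let $X$ denote either $u$ or $v$.*

1. *$X/h_n$ satisfies the LDP with speed $h_n^2$ and rate $J_\infty$. Also $h_n^{-2}\log\mathbb P(\|w\|>\delta h_n)\to-\infty$ for every $\delta>0$.*
2. *Let $F_n$ be measurable $[0,\infty]$-valued functionals on graph functions, and let $F:L^2_\mu\to[0,\infty]$. Suppose that, for every $f$,*
$$\lim_{r\to0}\liminf_n\inf_{\|z-f\|\le r}F_n(z)\ge F(f).$$
*Then, for every closed $G$,*
$$\limsup_nh_n^{-2}\log\mathbb E\big[e^{-h_n^2F_n(X/h_n)};\,X/h_n\in G\big]\le-\inf_G(J_\infty+F).$$

*Proof.* 1. By Lemma 8, $\mathbb E\|X\|$ and $\mathbb E\|w\|$ are $o(h_n)$. The covariance of $w$ tends to zero in norm, so the claim about $w$ follows from (G1).

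Either choice of $X$ can be represented as in (12). Then $\|X-\Pi_KX-v^K\|\le o(1)\sum_{k\le K}|\xi_k|$. Applying (G1) to $\|\Pi_KX\|$ gives
$$\limsup_nh_n^{-2}\log\mathbb P(\|X-v^K\|>2\delta h_n)\le-\tfrac12\delta^2(\lambda_{K+1}+\tau^2)^\alpha.\tag{15}$$
The finite dimensional Gaussian $v^K/h_n$ satisfies the LDP whose rate is $J_\infty$ restricted to the span of $q_1,\dots,q_K$.

For closed $G$, letting $K\to\infty$ in (15) gives the upper bound with $G$ replaced by its closed $2\delta$-neighbourhood. We may let $\delta\to0$ because the sublevel sets of $J_\infty$ are compact.

For the lower bound, let $J_\infty(f)<\infty$. For large $K$, the spectral truncation of $f$ lies within $\delta$ of $f$ and has no larger energy. So (15) gives
$$\liminf_nh_n^{-2}\log\mathbb P(\|X/h_n-f\|<4\delta)\ge-J_\infty(f).$$

2. This is the usual proof of Varadhan's upper bound. Fix a real number $a<\inf_G(J_\infty+F)$. Each point of the compact set $G\cap\{J_\infty\le a\}$ is the centre of a closed ball $B$ with $\inf_BJ_\infty+\liminf_n\inf_BF_n>a$. Finitely many of the corresponding open balls cover that set. The rest of $G$ is closed, and $J_\infty>a$ on it. Apply the LDP upper bound to each of these finitely many pieces. ∎

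*Proof of Theorem 2.* 1. The measure in question is the law of $u/h_n$, so sufficiency is Lemma 9. Conversely, the LDP implies that $\|u\|/h_n\to0$ in probability. Since $\|\zeta\|\to1$ in probability, (14) then forces $\kappa_n/h_n^2\to0$.

2. The sequence $\varepsilon_n=n^{-1/(2\alpha)}$ satisfies (A3). Applying Lemma 8(3) to it shows that $\nu_0$ is carried by $C(\overline\Omega)$.

If $\kappa_n\log n\to0$, then $\max_i\operatorname{Var}w_i=o(1/\log n)$, so $\|w\|_\infty\to0$ in probability. Convergence follows from Lemma 8(3).

If instead $\kappa_n\log n\ge c$ along a subsequence, then (14) gives, for small $\delta$,
$$\mathbb P(\|u\|_\infty<\delta)\le\Big(1-2\Psi\big(-C\delta\sqrt{\log n}\big)\Big)^n\to0 .$$
But a centred Gaussian measure on a separable Banach space charges every open ball about zero. So weak convergence fails. ∎

### 6.5. Variational Convergence with Margins

**Lemma 10.** *Let $m\in C(\overline\Omega)$.*

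1. *If $f\notin\mathcal K_m$, there is $\delta\in(0,1)$ with the following property. For large $n$, every graph function $z$ with $\|z-f\|^2\le\delta^3$ satisfies $y_jz_j\le m(x_j)-\delta$ for at least $\delta n$ indices $j\in Z'$.*
2. *Suppose $m>0$, $f\in\mathcal K_m\cap\mathcal H^\alpha$ and $\beta>0$. Then there are $\delta>0$ and graph functions $f_n$ such that, for large $n$,*
$$\|f_n-f\|\le\beta,\qquad J_n(f_n)\le J_\infty(f)+\beta,\qquad y_jf_n(x_j)\ge m(x_j)+2\delta\quad\forall j\in Z'.$$

*Proof.* 1. Choose $\delta$ and a compact set $Q\subset\Omega'$ with $\mu(Q)\ge2\delta$ and $yf\le m-3\delta$ on $Q$. By Chebyshev's inequality, $|z-f|\le\delta$ on a subset of $Q$ of measure at least $\delta$. For large $n$ and almost every $x\in Q$, the node $T_nx$ lies in $\Omega'$, has label $y(x)$, and satisfies $m(x)\le m(T_nx)+\delta$. The claim follows because $T_n$ pushes $\mu$ to $\mu_n$.

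2. For $\chi\in C_c^\infty(\Omega)$ and $s\ge0$, multiplication by $\chi$ is bounded from $\mathcal H^s$ to $H^s(\mathbb R^d)$, and from $H^s(\mathbb R^d)$ to $\mathcal H^s$. For even integers $s$, the first statement is interior elliptic regularity and the second follows by approximation with test functions. The general case follows by interpolation.

After multiplying $f$ by a constant slightly larger than one, we may assume $yf\ge m+2c$ a.e. on $\Omega'$. By (A4), $\overline{\Omega'}$ is covered by finitely many open balls $B_l\Subset\Omega$, each meeting only one of $\overline{\Omega^\pm}$, with vectors $e_l$ such that
$$(\overline{\Omega^\pm}\cap B_l)+te_l\subset\Omega^\pm\qquad(0<t<1).$$
Take nonnegative $\chi_l\in C_c^\infty(B_l)$ with sum one near $\overline{\Omega'}$. Take $\chi\in C_c^\infty(\Omega)$ equal to one near every $\overline{B_l}$. Let $f^K$ be the spectral truncation of $f$, and put
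$$\tilde f=\Big(1-\sum_l\chi_l\Big)f^K+\sum_l\chi_l\,\big(\psi_t*(\chi f)\big)(\cdot+te_l).$$
Here $\psi_t\ge0$ is a mollifier of radius at most $t$. We take this radius so small that, for $x\in\overline{\Omega^\pm}\cap\operatorname{supp}\chi_l$, the convolution at $x+te_l$ only involves values in $\Omega^\pm$.

As $K\to\infty$ and $t\to0$, we have $\tilde f\to f$ in $\mathcal H^\alpha$. For small $t$, we also have $y\tilde f\ge m+c$ on $\overline{\Omega'}$.

The function $\tilde f$ lies in every $\mathcal H^s$. By the multiplier property and the Sobolev embedding, its spectral truncations converge to it uniformly on $\overline{\Omega'}$, as well as in $\mathcal H^\alpha$. We have thus approximated $f$ in $\mathcal H^\alpha$ by a finite sum $\sum_kb_kq_k$ with $y\sum_kb_kq_k>m$ on $\overline{\Omega'}$. Set $f_n=\sum_kb_kq_k^{(n)}$, and apply (S) and Lemma 7. ∎

*Proof of Theorem 3.* 1. The liminf inequality follows from Theorem 1 and Lemma 10(1). Lemma 10(2) and a diagonal argument give recovery sequences.

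2. Put $\ell=\log(n/\gamma_n^2)\to\infty$. The rescaled estimator $z_n=\hat u_n/(\gamma_n\sqrt{2\ell})$ minimizes $J_n+F_n$, where
$$F_n(z)=-\frac{e^{\ell}}{2\ell n}\sum_{j\in Z'}\log\Psi\big(\sqrt{2\ell}\,y_jz_j\big)\ge0 .$$
If $y_jz_j\ge1$ on $Z'$, then $F_n(z)\le1/(2\ell)$, since $-\log\Psi(t)\le e^{-t^2/2}$ for $t\ge0$. Comparison with a recovery sequence for $u_1^\star$ from part 1 gives
$$\limsup_n(J_n+F_n)(z_n)\le J_\infty(u_1^\star).$$
By Theorem 1, $(z_n)$ is precompact, and each limit point $f$ satisfies $J_\infty(f)\le J_\infty(u_1^\star)$.

If $f\notin\mathcal K_1$, then Lemma 10(1) and $-\log\Psi(t)\ge\Psi(-t)$ give, along a subsequence,
$$F_n(z_n)\ge\frac{\delta e^\ell}{2\ell}\,\Psi\big(-(1-\delta)\sqrt{2\ell}\big)\to\infty .$$
This is a contradiction. Hence $f\in\mathcal K_1$, and so $f=u_1^\star$. ∎

### 6.6. Estimates on the Likelihood

Assume (3), define $h_n$ and $m$ by (4), and write $m_j=m(x_j)$. We treat two cases together.

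- If $h_n\to h<\infty$, set $H_n=1$ and $\bar h=h$. In this case $\sigma_n\to0$, and so $\kappa_n\to0$.
- If $h_n\to\infty$, set $H_n=h_n$ and $\bar h=1$.

Let $\mathsf S$ contain each $j\in Z'$ with probability $p_n$, independently of everything else. By (2), for a fixed graph function $z$,
$$\Lambda_n(z)=\mathbb P\big(y_j(z_j+g_n\zeta_j)>0\ \ \forall j\in\mathsf S\big).$$
Define the averaged likelihood $\bar\Lambda_n(z)=\mathbb E\Lambda_n(z+w)$.

**Lemma 11.**

1. *Let $X=w+g_n\zeta$ if $\kappa_n$ is bounded, and $X=u+g_n\zeta$ if $\kappa_n\to\infty$. For every $\delta>0$ and large $n$,*
$$\mathbb P\big(|X_j|<h_nm_j+\delta H_n\ \ \forall j\in\mathsf S\big)\ge e^{-2\sigma_n^2}.$$
2. *If $f\notin\mathcal K_{\bar hm}$, then there is $r>0$ such that*
$$H_n^{-2}\log\sup\{\bar\Lambda_n(z):\|z/H_n-f\|\le r\}\to-\infty .$$

*Proof.* 1. By Lemma 8 and (6), in both cases
$$\operatorname{Var}X_j\le\sigma_n^2(m_j^2+o(1))+o(1/\log n)\qquad(j\in Z').$$
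Also $\ell_n\le\log(n/\kappa_n)\le2\alpha\log n$. Hence $\sqrt{2\ell_n\operatorname{Var}X_j}\le h_nm_j+o(H_n)$, and each inequality in the event fails with probability at most $e^{-\ell_n}$. Apply (G2) conditionally on $\mathsf S$, and then average. The probability is at least
$$(1-p_ne^{-\ell_n})^n\ge\exp(-2N_ne^{-\ell_n})=e^{-2\sigma_n^2}.$$

2. Now let $X=w+g_n\zeta$ in all cases, so that $\bar\Lambda_n(z)\le\mathbb Ee^{-p_nV(z+X)}$. Take $\delta$ from Lemma 10(1), applied to $\bar hm$, and put $r=\delta^{3/2}$. For each admissible $z$ there is a set $I\subset Z'$, with $|I|\ge\delta n$, on which $y_jz_j\le H_n(\bar hm_j-\delta)$. All estimates below are uniform in $z$.

*Case $\bar h=0$.* Here $\mathbb E\|X\|^2\to0$ by Lemma 8(3). On the event $\|X\|^2\le\delta^3/2$ we have $V(z+X)\ge\delta n/2$. Thus $\bar\Lambda_n(z)\le o(1)+e^{-\delta N_n/2}\to0$.

*Case $\bar h>0$.* There is $\delta'\in(0,1)$ such that $y_jz_j\le(1-\delta')h_nm_j$ on $I$. We replace the count $V$ by the functional
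$$F(X)=\Big(\frac1n\sum_{j\in I}\min\big\{\big(-y_j(z_j+X_j)\big)_+,\ \sigma_n\big\}^2\Big)^{1/2}.$$
It is 1-Lipschitz for $\|\cdot\|$, and $V(z+X)\ge nF(X)^2/\sigma_n^2$.

By Lemma 8(2) and (6), $\operatorname{Var}X_j\ge\sigma_n^2(m_j^2-o(1))$. So the $j$-th minimum equals $\sigma_n$ with probability at least
$$\Psi\big(-(1-\delta'+o(1))\sqrt{2\ell_n}\big)=e^{-((1-\delta')^2+o(1))\ell_n}.$$
Put $\pi_n=e^{-(1-\delta')\ell_n}$. Since $(1-\delta')^2<1-\delta'$, we get $\mathbb EF^2\ge\sigma_n^2\pi_n$ for large $n$.

The covariance of $X$ has norm
$$b_n\le Ct_n^\alpha+\frac{g_n^2}n\le C\frac{\kappa_n}n\log^\alpha\frac n{\kappa_n}+\frac{g_n^2}n\le C\ell_n^\alpha e^{-\ell_n}.$$
The last step uses $\sigma_n^2/n\le e^{-\ell_n}$ and the monotonicity of $x\log^\alpha(1/x)$ near zero. Since $N_n=\sigma_n^2e^{\ell_n}$ and $h_n^2=2\sigma_n^2\ell_n$, it follows that
$$\frac1{h_n^2}\min\Big\{\frac{\sigma_n^2\pi_n}{b_n},\ N_n\pi_n\Big\}\ge\frac{c\,e^{\delta'\ell_n}}{\ell_n^{\alpha+1}}\to\infty.\tag{16}$$

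Because $h_n\ge c$, (16) and (G1) give $\operatorname{Var}F\le b_n=o(\sigma_n^2\pi_n)$. Hence $\mathbb EF\ge\frac34\sigma_n\sqrt{\pi_n}$. On the event $F\ge\frac12\sigma_n\sqrt{\pi_n}$ we have $V(z+X)\ge n\pi_n/4$. Bounding the complementary event by (G1),
$$\bar\Lambda_n(z)\le2\exp\Big(-\frac{\sigma_n^2\pi_n}{32b_n}\Big)+\exp\Big(-\frac{N_n\pi_n}4\Big).$$
The claim follows from (16), since $h_n/H_n\to\bar h>0$. ∎

### 6.7. Limits of the Posteriors

*Proof of Theorem 4(1).* For continuous $f$ put $R(f)=\min_{\overline{\Omega'}}yf/m$. Then $f\in\mathcal K_{hm}$ exactly when $R(f)\ge h$. We first show that
$$\text{the law of $R$ under $\nu_0$ has no atoms and charges every nonempty open interval.}\tag{17}$$
Take $f_0\in C_c^\infty(\Omega)$ with $yf_0=1$ on $\Omega'$. It lies in the Cameron–Martin space $\mathcal H^\alpha$. So a draw from $\nu_0$ can be written as $\xi f_0+v'$, where $\xi$ is a nondegenerate normal variable independent of $v'$. The map $\xi\mapsto R(\xi f_0+v')$ is an increasing homeomorphism of $\mathbb R$, which proves (17).

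Here $\kappa_n\to0$, so Lemma 8(3) applies. Passing to a subsequence, $\|v-v^\infty\|_\infty\to0$ almost surely. There are two possibilities, up to a null event.

- If $R(v^\infty)>h$, then $y_jv_j\ge h_nm_j+\delta$ on $Z'$, for some $\delta>0$ and all large $n$. Lemma 11(1) gives $\bar\Lambda_n(v)\ge e^{-2\sigma_n^2}\to1$.
- If $R(v^\infty)<h$, then $\bar\Lambda_n(v)\to0$ by Lemma 11(2).

Let $\phi$ be bounded and Lipschitz on $L^2_\mu$. Since $\mathbb E\|w\|^2\to0$, dominated convergence gives
$$\mathbb E[\phi(u)\Lambda_n(u)]=\mathbb E[\phi(v)\bar\Lambda_n(v)]+o(1)\to\int_{\mathcal K_{hm}}\phi\,d\nu_0 .$$
Taking $\phi=1$ gives the limit of $\mathsf Z_n$, which is positive by (17). Dividing gives the weak convergence. ∎

*Proof of Theorem 4(2).* Note that $\kappa_n\le\sigma_n^2=o(h_n^2)$.

*Lower bound.* Apply Lemma 10(2) to $f=u_m^\star$ and any $\beta>0$, obtaining $\delta$ and $f_n$. Let
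$$E=\{|u_j+g_n\zeta_j|<h_n(m_j+2\delta)\ \ \forall j\in\mathsf S\}.$$
If $\kappa_n\to\infty$, then $\mathbb P(E)\ge e^{-2\sigma_n^2}$ by Lemma 11(1). If $\kappa_n$ is bounded, then
$$\mathbb P(E)\ge\mathbb P(\|v\|_\infty\le\delta h_n)\,e^{-2\sigma_n^2},$$
and the first factor tends to one by Lemma 8(3). In both cases $\log\mathbb P(E)=o(h_n^2)$.

On $E$, the function $u+h_nf_n+g_n\zeta$ has the correct sign at every $j\in\mathsf S$. Translating the Gaussian density gives
$$\mathsf Z_n\ge e^{-h_n^2J_n(f_n)}\,\mathbb E\big[e^{-h_n\langle A_nf_n,u\rangle};E\big]\ge e^{-h_n^2J_n(f_n)}\,\mathbb P(E).$$
The last step uses the invariance of $E$ under $(u,\zeta)\mapsto(-u,-\zeta)$ and $\cosh\ge1$. As $\beta$ is arbitrary,
$$\liminf_nh_n^{-2}\log\mathsf Z_n\ge-J_\infty(u_m^\star).\tag{18}$$

*Upper bound.* Put $F_n(z)=-h_n^{-2}\log\bar\Lambda_n(h_nz)$, and let $F$ be zero on $\mathcal K_m$ and infinite elsewhere. Lemma 11(2) verifies the hypothesis of Lemma 9(2). Therefore, for closed $G$,
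$$\limsup_nh_n^{-2}\log\mathbb E[\bar\Lambda_n(v);\,v/h_n\in G]\le-\inf_{G\cap\mathcal K_m}J_\infty.\tag{19}$$
The choice $G=L^2_\mu$, together with (18), gives the asymptotics of $\mathsf Z_n$.

*Concentration.* For any $\delta>0$ take $G=\{f:\|f-u_m^\star\|\ge\delta\}$. By uniqueness of the minimizer and compactness of sublevel sets, the infimum in (19) is strictly larger than $J_\infty(u_m^\star)$. Moreover
$$\mathsf Z_n\,\mathbb P(\|U_n/h_n-u_m^\star\|>2\delta)\le\mathbb P(\|w\|>\delta h_n)+\mathbb E[\bar\Lambda_n(v);\,v/h_n\in G].$$
By Lemma 9(1), (18) and (19), the right side is $o(\mathsf Z_n)$. ∎

*Proof of Theorem 4(3).* Since $\kappa_n=o(n)$, Lemma 9 applies to $u$ with $h_n=\sqrt n$. Put $F_n(z)=-n^{-1}\log\Lambda_n(\sqrt n\,z)$.

If $z_n\to f$ in $L^2_\mu$, then $F_n(z_n)\to\Phi_{\rm p}(f;\gamma)$. Indeed, written as integrals over $\Omega$, these functionals have integrands which converge in measure, by (1) and $\mu(\partial\Omega')=0$. The integrands are uniformly integrable because $|\log\Psi(t)|\le C(1+t^2)$.

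The LDP lower bound on small balls about $u_\gamma^{\rm p}$ now gives
$$\liminf_nn^{-1}\log\mathsf Z_n\ge-\min(J_\infty+\Phi_{\rm p}).$$
On $G=\{\|f-u_\gamma^{\rm p}\|\ge\delta\}$ the infimum of $J_\infty+\Phi_{\rm p}$ is strictly larger than this minimum. Lemma 9(2) completes the proof. ∎

### 6.8. Small Noise Limits

*Proof of Corollary 5.* In parts 1 and 2 we have $N_n\to\infty$, and the stated condition is equivalent to $\sigma_n^2\log N_n\to0$. Along a subsequence we may assume that $\kappa_n/\sigma_n^2$ converges. The event defining $\nu_1$ lies between $\{R>0\}$ and $\{R\ge0\}$. So (17) shows that $\nu_0(\,\cdot\mid\mathcal K_{hm})$ equals $\nu_1$ for $h=0$, and differs from $\nu_1$ for $h>0$.

*Sufficiency.* If $\sigma_n^2\log N_n\to0$, then $\sigma_n\to0$, $\ell_n\to\infty$ and $h_n\to0$. Theorem 4(1) gives $\nu^{(n)}\Rightarrow\nu_1$.

*Necessity.* Suppose $\sigma_n^2\log N_n\ge c$ along a subsequence. After a further extraction, one of two cases occurs.

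- *$\ell_n\to\infty$ and $h_n\to h\in[0,\infty]$.* If $h=0$, then $\sigma_n\to0$ and $2\sigma_n^2\log N_n\le h_n^2\to0$, a contradiction. If $0<h<\infty$, the limit in Theorem 4(1) differs from $\nu_1$. If $h=\infty$, then $\|U_n\|\to\infty$ in probability by Theorem 4(2), since $u_m^\star\ne0$.
- *$N_n\le C\sigma_n^2$.* This can only happen for level set. It implies $\kappa_n\to\infty$ and $p_n\le C\varepsilon^{2\alpha}\to0$, so $\mathsf Z_n\ge(1-p_n)^n=e^{-o(n)}$. For fixed $M$ and large $n$, (14) and the lower tail bound for a chi-squared variable give
$$\mathbb P(\|u\|\le M)\le\mathbb P\big(\|\zeta\|^2\le M^2/(c_1^2\kappa_n)\big)\le e^{-n}.$$
Again $\|U_n\|\to\infty$ in probability.

In neither case does $\nu^{(n)}$ converge to $\nu_1$.

*Part 3.* Lemma 8(3) gives $\|u-v^\infty\|\to0$ in probability. Each $v^\infty(x)$ has variance at least $\tau^{-2\alpha}$. By Fubini's theorem, $v^\infty\ne0$ almost everywhere, almost surely. It follows that
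$$V(u)/n\to\mu\{x\in\Omega':yv^\infty\le0\}\quad\text{in probability}.$$
Bounded convergence gives $\nu^{(n)}\Rightarrow\nu_{{\rm ls},\gamma}$. As $\gamma\to0$, the unnormalized density of $\nu_{{\rm ls},\gamma}$ decreases to the indicator of the event defining $\nu_1$. That event has positive probability by (17), so $\nu_{{\rm ls},\gamma}\Rightarrow\nu_1$. ∎
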